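# Observation noise stabilizes probabilistic solvers for initial value problems at every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman filtering on a $q$-times integrated Wiener process gives an explicit probabilistic solver for ordinary differential equations, which usually treats evaluations of the vector field as exact. We ask what the observation variance does to the stability domain of this solver. At every noise level, the steady-state filter is a multistep method of order $q+1$. We determine its real stability interval $(-2\rho,0)$, show that the whole disc over this interval is stable, and prove that $\sqrt{1-K_1}\le\rho\le 1-K_1/2$, where $K_1$ is the Kalman gain of the derivative. Without noise, $2\rho\sim\sqrt2\,e^{-q}\log q$. With the variance of Chkrebtii et al., $\sqrt2\le2\rho\le3/2$ for every $q$. Noise costs accuracy, but a barrier for all explicit linear multistep methods shows that the filter makes this trade optimally, up to an absolute constant.

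**Keywords** Initial value problems · linear multistep methods · stability domains · filtering · probabilistic numerics

## 1 Introduction

A probabilistic solver for an initial value problem needs a prior over the solution and a likelihood for the evaluations of the vector field. Schober, Särkkä and Hennig [14] take the $q$-times integrated Wiener process IWP($q$) as the prior and discuss three choices for the variance $R^2$ of the likelihood. These are the quadrature estimate of Kersting and Hennig [10], the predictive variance of the derivative used by Chkrebtii et al. [3], and zero. They adopt zero and identify the steady state for $q=2$ with a third order Nordsieck method. They find its stability domain to be small, and leave open whether larger $q$ can be practical.

Later work has obtained stability by other means. Tronarp et al. [16] prove A-stability for a filter that uses the Jacobian, and Bosch [2] makes such filters scalable, describing the Jacobian-free filter as having no stability guarantees. Kersting et al. [11] allow $R^2>0$ and study the limit of small steps, locally for all $q$ and globally for $q=1$. Wu and Lysy [17] report from simulations, following [3], that performance deteriorates when $R^2=0$. We know of no analysis of the stability domain as a function of $R^2$, or for general $q$.

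In this paper, we show that the likelihood controls stability. With $R^2=0$, the stability interval shrinks like $e^{-q}$. With a variance proportional to the predictive variance, the stability domain contains a disc that does not depend on $q$, and the order is unchanged. As the factor of proportionality grows, this disc approaches that of Euler's method, uniformly in $q$.

The closest classical results are those of Jeltsch and Nevanlinna. They showed that Euler's disc is the largest possible with one evaluation per step and that specially constructed methods of high order can approach it [7]. They also showed that large stability discs force large errors [8]. We prove a barrier of this kind whose constant is independent of both the order and the number of steps, and we show that the filter attains it up to an absolute factor.

### 1.1 Problem description

We solve $y'=f(t,y)$, $y(t_0)=y_0$, on the mesh $t_n=t_0+nh$. A linear multistep method $\sum_j\alpha_jy_{n+j}=h\sum_j\beta_jf(t_{n+j},y_{n+j})$ with real coefficients is described by

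$$\alpha(\zeta)=\sum_j\alpha_j\zeta^j,\qquad \beta(\zeta)=\sum_j\beta_j\zeta^j,\qquad G=\beta/\alpha,\qquad V(\xi)=G(e^\xi)-1/\xi .$$

It is explicit if $G(\infty)=0$. If $\alpha$ has a simple zero at $1$, the method has order at least $q+1$ exactly when $V(\xi)=O(\xi^q)$ as $\xi\to0$ [6].

The *stability domain* $\mathcal S$ is the set of $\mu=h\lambda$ for which all zeros of $\alpha-\mu\beta$ lie in the open unit disc. For such $\mu$, all numerical solutions of $y'=\lambda y$ decay. We write

$$D_\rho=\{\mu:|\mu+\rho|<\rho\}=\{\mu\neq0:\operatorname{Re}(1/\mu)<-1/(2\rho)\},$$

so that Euler's method has $\mathcal S=D_1$. We will determine how the observation variance affects three properties.

- **Order.** It stays $q+1$ (Proposition 1).
- **Stability.** The largest disc $D_\rho\subset\mathcal S$ grows from exponentially small to almost $D_1$ (Theorems 1 and 2).
- **Accuracy.** The range of well-resolved frequencies shrinks, by no more than is necessary up to a constant factor (Theorems 3 and 4).

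Vectors and matrices are indexed from zero, and $e_0,\dots,e_q$ is the standard basis. Systems are treated componentwise.

## 2 From the noisy filter to a multistep method

### 2.1 State-space model and observation assumptions

We use the state $(Y,hY',\dots,h^qY^{(q)})^\top$ of an IWP($q$), $q\ge1$, with constant intensity $\sigma^2$. Covariances are measured in units of $\sigma^2h^{2q+1}$. With $U$ the upper shift matrix, the transition and diffusion matrices are

$$A=e^U,\qquad Q=\int_0^1e^{tU}e_qe_q^\top e^{tU^\top}dt .$$

Let $m_n,C_n$ be the predictive mean and covariance at $t_n$, and put $y_n=e_0^\top m_n$. The evaluation $f(t_n,y_n)$ is given the variance $R_n^2=r_n\sigma^2h^{2q-1}$. The filter is

$$
\begin{aligned}
z_n&=hf(t_n,y_n),\qquad S_n=(C_n)_{11}+r_n,\qquad K^{(n)}=C_ne_1/S_n,\\
m_{n+1}&=A\big(m_n+K^{(n)}(z_n-e_1^\top m_n)\big),\\
C_{n+1}&=A\big(C_n-S_nK^{(n)}K^{(n)\top}\big)A^\top+Q .
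\end{aligned}\tag{1}
$$

We assume $(C_0)_{11}>0$, which holds after any prediction step. The noise is only a modeling assumption, and the algorithm is deterministic.

We consider the *constant rule* $r_n=r\ge0$ and the *proportional rule* $r_n=c\,(C_n)_{11}$ with $c\ge0$. The solver of [14] has $r=c=0$, and the variance of [3] is the case $c=1$. The method of [3] also samples the evaluation point. On a linear problem this adds a centered forcing term to (1), so the same stability domain governs its expectation.

### 2.2 Steady state

A hat denotes deletion of the row and column with index zero. The following lemma is proved in Appendix A by standard arguments.

**Lemma 1.** *Under the constant rule, all entries of $C_n$ except $(C_n)_{00}$ converge, to limits independent of $C_0$. Let $K$ and $S$ be the limits of $K^{(n)}$ and $S_n$. The eigenvalues $\zeta_1,\dots,\zeta_q$ of $M=\hat A(I-\hat Ke_1^\top)$ lie in the open unit disc. The proportional rule with $1/(1+c)=K_1$ has the same limits.*

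Complete the limiting entries to a covariance matrix $C$ by choosing $C_{00}$ large. Then, for some number $\gamma$,

$$C-ACA^\top+S\,AKK^\top A^\top=Q-\gamma e_0e_0^\top,\qquad Ce_1=SK,\qquad 1-K_1=r/S.\tag{2}$$

From now on the filter is in its steady state, $K^{(n)}=K$. This can be imposed from the start by taking $C_0=C$. Linear stability carries over to any other start, because products of matrices that converge to a matrix of spectral radius less than one tend to zero.

### 2.3 On the connection to explicit multistep methods

Put $u=(\zeta+1)/(\zeta-1)$. Since $A-I$ is nilpotent, the resolvent $W=(\zeta I-A)^{-1}$ is a polynomial without constant term in $(\zeta-1)^{-1}=(u-1)/2$. Define the real polynomials

$$P(u)=1+e_1^\top WAK=\sum_{j=0}^qp_ju^j,\qquad B(u)=e_0^\top WAK .$$

On $y'=\lambda y$, the recursion for $m_n$ has characteristic polynomial

$$\det\big(\zeta I-A+AK(e_1-\mu e_0)^\top\big)=(\zeta-1)^{q+1}(P-\mu B)=:\alpha(\zeta)-\mu\beta(\zeta).$$

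The transfer function from $z$ to $y$ in (1) is $G=B/P=\beta/\alpha$. By the Cayley–Hamilton theorem, the predictions $y_n$ satisfy the explicit $(q+1)$-step method $(\alpha,\beta)$ for every $f$.

Taking $\mu=0$ gives $\alpha(\zeta)=(\zeta-1)\det(\zeta I-M)$. Hence the method is zero-stable, and

$$P(u)=\prod_{j=1}^q\frac{\zeta-\zeta_j}{\zeta-1}=\prod_{j=1}^q\frac{(1+\zeta_j)+(1-\zeta_j)u}{2}.\tag{3}$$

So $P$ has degree $q$, its zeros lie in the open left half-plane, and

$$p_j>0,\qquad P(1)=1,\qquad P(-1)=\det M=1-K_1.\tag{4}$$

Write $\theta_k=\theta+2\pi k$ and introduce the spectral density of the observations under the model,

$$\Phi(\theta)=r+\sum_{k\in\mathbb Z}\theta_k^{-2q}.$$

The first part of the next statement is the usual innovations factorization [1]. The same computation gives the order.

**Proposition 1.** *For $\zeta=e^{i\theta}\ne1$ we have $S|P(u)|^2=\Phi(\theta)$. The method $(\alpha,\beta)$ has order $q+1$ for every $r\ge0$.*

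*Proof.* The function $t\mapsto We^{t(U-i\theta I)}e_q$ on $[0,1]$ has Fourier coefficients $e^{-i\theta}(i\theta_kI-U)^{-1}e_q$. Parseval's identity gives

$$e_1^\top WQW^*e_1=\sum_k\theta_k^{-2q},\qquad e_0^\top WQW^*e_1=\sum_k(i\theta_k)^{-1}\theta_k^{-2q}.$$

Insert $C-ACA^\top=\bar\zeta(\zeta I-A)C+AC(\bar\zeta I-A^\top)$ into (2). Multiply by $W$ on the left and by $W^*e_1$ on the right. Since $e_1^\top We_0=0$, the result is

$$WQW^*e_1=S\bar P\,WAK+\bar\zeta\,CW^*e_1.\tag{5}$$

Using $\zeta W=I+WA$, entry $1$ of the right side is $S\bar P(P-1)+S(K_1+\bar P-1)=S|P|^2-r$. This proves the first claim.

As $\theta\to0$ we have $W^*e_1=O(\theta^{-q})$ and $\Phi(\theta)=\theta^{-2q}+O(1)$. Dividing entry $0$ of (5) by $S|P|^2=\Phi$ gives $G(e^{i\theta})=1/(i\theta)+O(\theta^q)$. The order is therefore at least $q+1$. It cannot be larger, because a zero-stable explicit $k$-step method has order at most $k$ [4]. ∎

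By (3) and Jensen's formula, $\log|P|$ has mean zero over $|\zeta|=1$. Therefore

$$\log S=\frac1\pi\int_0^\pi\log\Phi(\theta)\,d\theta,\qquad p_0=\sqrt{\Phi(\pi)/S}\ \ge\sqrt{1-K_1}.\tag{6}$$

The first formula shows that $S/r$ decreases continuously from $\infty$ to $1$ as $r$ runs through $(0,\infty)$. Thus $r\mapsto K_1$ is a bijection from $[0,\infty)$ to $(0,1]$, and Lemma 1 covers every proportional rule.

## 3 Classical stability analysis for the probabilistic method

Besides (3) and (4), the analysis needs two properties of $P$:

$$|P(i\tau)|\ge p_0\quad(\tau\in\mathbb R),\qquad P(v)P(-v)\le p_0^2\quad(-1<v<1).\tag{7}$$

The first holds because $\Phi$ is convex on $(0,2\pi)$ and symmetric about $\pi$. For the second, continue the identity $SP(u)P(-u)=\Phi(\theta)$ analytically to $\theta=\pi-ix$, where $u=\tanh(x/2)$. Termwise comparison gives $|\Phi(\pi-ix)|\le\Phi(\pi)$.

The bound $|P(i\tau)|^2\ge r/S$ is the discrete form of Kalman's return difference inequality [9], which gives optimal filters their stability margins. It concerns the feedback through the observed component $Y'$. The differential equation closes a second loop through the unobserved component $Y$, and our task is to transfer the margin to that loop.

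### 3.1 The root locus in closed form

Let $v=\tanh(X/2)$, where $X$ has the probability density $1/(\pi^2+x^2)$ on $\mathbb R$. Its distribution is symmetric, and

$$\frac2\xi=(u^2-1)\,\mathbb E\frac1{u-v},\qquad \xi=\log\frac{u+1}{u-1},\quad u\notin[-1,1].\tag{8}$$

This is a variant of a formula of Dahlquist [4]. To verify it, note that $2/((u^2-1)\xi)$ is analytic off $[-1,1]$, vanishes at infinity and is $o(|u\mp1|^{-1})$ at $\pm1$. Apply Cauchy's formula around the cut, on whose two sides $\xi=x\mp i\pi$ at the point $\tanh(x/2)$. Expanding (8) at infinity shows that the moments $\nu_k=\mathbb E\,v^{2k}$ begin with $\nu_0=1$, $\nu_1=2/3$, $\nu_2=26/45$.

Put $F(u)=(1+u)P(u)$. By (8),

$$\frac{2P(u)V(\xi)}{u-1}=\left[\frac{2B(u)}{u-1}-\mathbb E\frac{F(u)-F(v)}{u-v}\right]-\mathbb E\frac{F(v)}{u-v}.$$

The bracket is a polynomial. By Proposition 1, the left side tends to zero as $u\to\infty$. Hence the bracket vanishes identically.

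Let the subscripts $e$ and $o$ denote even and odd parts. Evaluating the bracket at $u=0$, that is, at $\zeta=-1$, gives

$$\frac1\rho:=-2G(-1)=\frac1{p_0}\,\mathbb E\frac{F_o(v)}v=\frac1{p_0}\sum_{j=0}^qp_j\,\nu_{\lfloor j/2\rfloor}.\tag{9}$$

For $\zeta=e^{i\theta}$ with $0<|\theta|<\pi$ we have $u=i\tau$, where $\tau=-\cot(\theta/2)$. Symmetrizing in $v$ gives

$$-2V(i\theta)=\frac{\overline{F(i\tau)}}{|P(i\tau)|^2}\;\mathbb E\,\frac{vF_o(v)+i\tau F_e(v)}{v^2+\tau^2}.\tag{10}$$

### 3.2 The stability disc

Because the zeros of $P$ lie in the left half-plane, $\arg P(i\tau)$ increases strictly from $0$ to $q\pi/2$ as $\tau$ runs through $(0,\infty)$. Let $s_j<s_j'$ be the points where it equals $(j-\frac12)\pi$ and $j\pi$. Counting degrees gives the Hermite–Biehler factorizations

$$P_e(u)=p_0\prod_{j\le q/2}\Big(1+\frac{u^2}{s_j^2}\Big),\qquad P_o(u)=p_1u\prod_{j<q/2}\Big(1+\frac{u^2}{s_j'^2}\Big).\tag{11}$$

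The main step is a bound on the real part of (10) for each fixed $v$.

**Lemma 2.** *Let $0<v<1$ and $\kappa=vF_e(v)/F_o(v)$. For all $\tau>0$,*

$$N(\tau):=\frac{v^2\operatorname{Re}F(i\tau)+\kappa\tau\operatorname{Im}F(i\tau)}{v^2+\tau^2}\le|P(i\tau)|.$$

*Proof.* For this proof, rescale $P$ so that $p_0=1$. The phase $\psi(\tau)=\arg F(i\tau)=\arctan\tau+\arg P(i\tau)$ increases strictly from $0$ to $(q+1)\pi/2$.

*Case $\psi(\tau)\le\pi$.* With $u=i\tau$, the numerator of $N$ is $v^2F_e(u)-\kappa uF_o(u)$. This is an even polynomial of degree at most $q+2$ that vanishes at $u=\pm v$. So $N$ is a polynomial in $\tau^2$ of degree at most $m=\lfloor q/2\rfloor$, with $N(0)=1$.

At the point where $\psi=j\pi$, for $j=0,\dots,m$, the sign of $N$ is $(-1)^j$. Hence $N(\tau)=\prod_{j\le m}(1-\tau^2/\tau_j^2)$ with $(j-1)\pi<\psi(\tau_j)<j\pi$. In the present case, the first factor is at most $1$ and the others lie in $(0,1)$. Thus $N(\tau)\le1\le|P(i\tau)|$ by (7).

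*Case $\psi(\tau)>\pi$.* Now $\arg P(i\tau)>\pi/2$, so $\tau>s_1$, and (11) gives $p_2\ge s_1^{-2}>\tau^{-2}$. Expanding the first inequality of (7) at zero gives $p_1^2\ge2p_2$. Therefore $1/p_1\le\tau/\sqrt2$.

The second inequality of (7) gives $P(-v)/P(v)\le P(v)^{-2}\le(1+2p_1v)^{-1}$. It follows that

$$w:=\frac{vP_e(v)}{P_o(v)}=v\,\frac{P(v)+P(-v)}{P(v)-P(-v)}\le v+\frac1{p_1}\le v+\frac\tau{\sqrt2},$$

and so $w^2\le2v^2+\tau^2$. By the Cauchy–Schwarz inequality,

$$N(\tau)^2\le|P(i\tau)|^2\,\frac{(1+\tau^2)(v^4+\kappa^2\tau^2)}{(v^2+\tau^2)^2}.$$

Since $\kappa=(w+v^2)/(1+w)$, the denominator of this fraction minus its numerator equals

$$\frac{\tau^2(1-v^2)}{(1+w)^2}\Big[\tau^2(1+2w+v^2)+v^2+v^2(1+w)^2-w^2\Big].$$

The bracket is at least $\tau^2+2v^2-w^2\ge0$. ∎

On the unit circle, $\operatorname{Re}G=\operatorname{Re}V$. Taking real parts in (10) and using Lemma 2, (7) and (9), we find

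$$-2\operatorname{Re}G(e^{i\theta})\le\frac{1}{|P(i\tau)|}\,\mathbb E\frac{F_o(v)}v\le\frac1\rho .$$

The function $G(\zeta)-1/(\zeta-1)$ is analytic on $|\zeta|\ge1$, including infinity. Also $\operatorname{Re}\frac1{\zeta-1}\ge-\frac12$ there, with equality on the circle. The minimum principle therefore extends the bound to

$$\operatorname{Re}G(\zeta)\ge-\frac1{2\rho}\qquad(|\zeta|\ge1,\ \zeta\ne1).\tag{12}$$

For $\mu\ne0$, a zero of $\alpha-\mu\beta$ with $|\zeta|\ge1$ is the same thing as a solution of $G(\zeta)=1/\mu$. By (12), there is none if $\mu\in D_\rho$. On the other hand, $G$ takes every value in $[-1/(2\rho),0)$ on $(-\infty,-1]$ and every positive value on $(1,\infty)$. So no real $\mu$ outside $(-2\rho,0)$ belongs to $\mathcal S$.

It remains to estimate $\rho$. Since $\nu_k\le1$ and $\sum p_j=1$, equation (9) gives $\rho\ge p_0$. For the other direction, (9), (11) and (4) give

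$$\frac1\rho\ge1+\frac{p_1}{p_0}\ge1+\frac{P_o(1)}{P_e(1)}=\frac1{1-K_1/2}.$$

Together with (6), we have proved our main result.

**Theorem 1.** *Let $q\ge1$ and $r\ge0$, and define $\rho$ by (9). The stability domain of the steady-state filter satisfies $\mathcal S\cap\mathbb R=(-2\rho,0)$ and $D_\rho\subset\mathcal S$. Moreover,*

$$\sqrt{1-K_1}\ \le\ p_0\ \le\ \rho\ \le\ 1-\frac{K_1}2 .$$

The radius thus lies between the geometric and the arithmetic mean of $1$ and $1-K_1$, whatever the order. Under the proportional rule, $\rho\ge\sqrt{c/(1+c)}$. For $c=1$, the real stability interval has length between $\sqrt2$ and $3/2$. Table 1 lists the first few values.

**Table 1** Length $2\rho$ of the real stability interval. The filter rows are evaluated from (9).

| Order $q+1$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Filter with $R^2=0$ [14] | 1 | 0.409 | 0.172 | 0.070 |
| Adams–Bashforth | 1 | 0.545 | 0.300 | 0.163 |
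| Filter with $c=1$ | 1.5 | 1.44 | 1.44 | 1.44 |

### 3.3 The noise-free filter

For $r=0$ the lower bound $\sqrt{1-K_1}$ vanishes, and the radius does collapse as the order grows.

**Theorem 2.** *For $r=0$, we have $\rho\sim e^{-q}\log q/\sqrt2$ as $q\to\infty$.*

*Proof.* On $(0,\pi]$, the function $\theta^{2q}\Phi(\theta)=\sum_k(\theta/\theta_k)^{2q}$ is increasing and lies between $1$ and $\pi^2/4$. As $q\to\infty$, it tends to $1$ for $\theta<\pi$ and to $2$ at $\theta=\pi$. By (6) and dominated convergence, $S\sim(e/\pi)^{2q}$ and $p_0\sim\sqrt2\,e^{-q}$. We must show that the sum in (9) is asymptotic to $2/\log q$.

We have $1-2e^{-|X|}\le|v|\le1-e^{-|X|}$. For fixed $\eta>0$, the power $v^{2k}$ therefore tends uniformly to $1$ on $|X|\ge(1+\eta)\log k$, and it is at most $\exp(-2k^\eta)$ on $|X|\le(1-\eta)\log k$. Since $\Pr(|X|>t)\sim2/t$, it follows that $\nu_k\sim2/\log k$.

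Next, $u=\coth(\xi/2)=2\sum_k(\xi+2\pi ik)^{-1}$ and $d/d\xi=\frac12(1-u^2)\,d/du$. By Proposition 1, $P(u)P(-u)$ is a constant multiple of $\big((1-u^2)\frac d{du}\big)^{2q-1}u$. This is a transformed Euler–Frobenius polynomial, and Rolle's theorem places all its zeros in $[-1,1]$.

Hence $P(u)=\prod_j(u+a_j)/(1+a_j)$ with $0<a_j\le1$. So $(p_j)$ is the distribution of a sum of $q$ independent Bernoulli variables with means at least $1/2$. Chebyshev's inequality gives $\sum_{j<q/4}p_j\le4/q$. As $\nu_k$ decreases, the sum in (9) lies between $\nu_{\lfloor q/2\rfloor}$ and $\nu_{\lfloor q/8\rfloor}+4/q$. ∎

### 3.4 Non-linear problems

A stable disc also gives non-linear estimates, by a classical positivity argument (cf. [12]). From (12) and $G(\infty)=0$, Herglotz's theorem provides a probability measure $\chi$ on the unit circle with

$$1+2\rho G(\zeta)=\int\frac{\zeta+\eta}{\zeta-\eta}\,d\chi(\eta),\qquad|\zeta|>1.\tag{13}$$

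Let $\Delta_n=f(t_n,y_n)-y'(t_n)$. Let $d_n$ be the error that the prediction would have if the filter received the exact data $hy'(t_n)$. Write $\|\cdot\|$ for the $\ell^2$ norm over any initial segment of the mesh.

**Proposition 2.** *Suppose $\langle f(t,x)-f(t,y),x-y\rangle\le-|f(t,x)-f(t,y)|^2/L$ for all $t,x,y$. If $hL<2\rho$, then*

$$\|\Delta\|\le\frac{L}{1-hL/(2\rho)}\,\|d\|.$$

*Proof.* Write $G=\sum_{j\ge1}g_j\zeta^{-j}$, so that $y_n-y(t_n)=d_n+h(g*\Delta)_n$. By (13), $\rho g_j=\int\eta^jd\chi$. The symmetric Toeplitz matrix with first row $(1,\rho g_1,\rho g_2,\dots)$ is therefore positive semidefinite, which means $\langle\Delta,g*\Delta\rangle\ge-\|\Delta\|^2/(2\rho)$. The hypothesis on $f$ now gives $-\|\Delta\|^2/L\ge-\|\Delta\|\|d\|-h\|\Delta\|^2/(2\rho)$. ∎

The hypothesis holds for gradient flows of convex functions with $L$-Lipschitz gradient. For $c=1$ and $hL\le1$, the constant is at most $(2+\sqrt2)L$, for every order, dimension and integration time.

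## 4 Accuracy and the choice of the noise level

Noise leaves the order unchanged, so its cost must appear in the error constants. On the integrand $e^{i\theta t/h}$, a multistep method has relative error $i\theta V(i\theta)$. We measure accuracy by the range of frequencies on which this error is small.

**Definition 1.** The *resolution* of a method of order at least $q+1$ is the largest $\omega\in(0,1]$ such that $|V(i\theta)|\le\frac12|\theta/\omega|^q$ for $0<|\theta|\le\omega$.

If the resolution drops by some factor, shortening the step by the same factor restores this error bound.

### 4.1 The resolution of the filter

**Theorem 3.** *For all $q\ge1$ and $r\ge0$, the radius and resolution of the filter satisfy*

$$q\omega\ge\tfrac12\log(1/\rho).$$

*For fixed $q$ and $r\to\infty$, they satisfy $q\omega\ge\big(2q\sin\frac\pi{2q}-o(1)\big)(1-\rho)$.*

*Proof.* For $0<\theta\le\pi$, termwise comparison gives

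$$\theta^{-2q}\le\Phi(\theta)\le\min\big\{(\pi/\theta)^{2q}\,\Phi(\pi),\ \Phi(\pi)+\theta^{-2q}\big\}.\tag{14}$$

The expectation in (10) equals $\mathbb E[F(v)/(v-i\tau)]$. Its modulus is at most $1/|\tau|$, because $|F(v)|\le1+v$. Its imaginary part has modulus at least $p_0|\tau|/(1+\tau^2)$, because $F_e(v)\ge p_0$. With $|P|^2=\Phi/S$ and (14), this yields

$$\frac{\cos(\theta/2)}2\Big(\frac\theta\pi\Big)^q\le|V(i\theta)|\le\frac{\sqrt S\,\theta^q}{2\cos(\theta/2)},\qquad0<\theta<\pi.\tag{15}$$

Put $\omega_0=S^{-1/(2q)}$. By (6) and (14), $\omega_0\le\pi/e$, and so $0.83\,\omega_0\le\omega_0\cos(\omega_0/2)\le1$. The upper bound in (15) shows that $\omega\ge\omega_0\cos(\omega_0/2)$.

Next let $a=\log(1/p_0)$, which is at least $\log(1/\rho)$. By (6),

$$a=\frac1{2\pi}\int_0^\pi\log\frac{\Phi(\theta)}{\Phi(\pi)}\,d\theta .$$

Insert each upper bound of (14), and use $\int_0^\infty\log(1+x^{-2q})\,dx=\pi/\sin\frac\pi{2q}$. This gives

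$$a\le q,\qquad a\le\frac{\Phi(\pi)^{-1/(2q)}}{2\sin\frac\pi{2q}}=\frac{\omega_0\,e^{a/q}}{2\sin\frac\pi{2q}}.$$

Since $\sin\frac\pi{2q}\ge1/q$, we get $a\le\frac e2q\omega_0\le2q\omega$. As $r\to\infty$, both $a$ and $\omega_0$ tend to zero, and the second claim follows from the last display and $1-\rho\le a$. ∎

### 4.2 A barrier for all explicit multistep methods

The reverse inequality holds for every explicit method. Its proof adapts the Poisson integral argument for Bode's sensitivity trade-off in feedback control [5].

**Theorem 4.** *Let an explicit linear multistep method, with any number of steps, have order at least $q+1$ and resolution $\omega$. If $D_\rho\subset\mathcal S$, then*

$$q\omega\le25\log(1/\rho).$$

*As $\rho\to1$, we have $q\omega\le(2\pi+o(1))(1-\rho)$, uniformly in $q$ and in the method.*

*Proof.* On $|\zeta|>1$, the function $G$ omits the half-plane $\operatorname{Re}G<-1/(2\rho)$. So it has no poles there, and (13) holds. The pole of $G$ at $1$ has residue $1$, so $\chi$ has an atom of mass $\rho$ at $1$. In particular, $\rho\le1$.

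For $\operatorname{Re}\xi>0$, the function $H=1+2\rho V$ therefore satisfies

$$\operatorname{Re}H(\xi)\ge\rho\operatorname{Re}\Big(\coth\frac\xi2-\frac2\xi\Big)=\rho\sum_{k\ne0}\operatorname{Re}\frac2{\xi+2\pi ik}\ge0 .$$

Hence $s=(H-1)/(H+1)=\rho V/(1+\rho V)$ is analytic and bounded by $1$ in the right half-plane. For $|\theta|\le\omega$ we have $|s(i\theta)|\le2|V(i\theta)|\le|\theta/\omega|^q$. Since $\log|s|$ is subharmonic,

$$\log\frac1{|s(\xi)|}\ge\frac1\pi\int_{-\omega}^{\omega}\frac{\operatorname{Re}\xi}{|\xi-i\theta|^2}\;q\log\frac\omega{|\theta|}\,d\theta.\tag{16}$$

Put $b=q\omega$. The weight $q\log(\omega/|\theta|)$ has total mass $2b$ and normalized second moment $\omega^2/9$. We evaluate (16) in two ways.

First let $\xi=x>0$. By Jensen's inequality, the right side of (16) is at least $2bx/(\pi(x^2+\omega^2/9))$. We also have $H(x)\ge(1-|s(x)|)/(1+|s(x)|)$, while (13) gives $H(x)\le\coth(x/2)-2\rho/x$. Combining these,

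$$\rho\le\frac x2\left(\coth\frac x2-\tanh\frac{bx}{\pi(x^2+\omega^2/9)}\right)\qquad(x>0).\tag{17}$$

Second, let $\xi=\pi+i\pi$. Here $G(e^\xi)$ is real, so $|V(\xi)|\ge1/(2\pi)$ and $|s(\xi)|\ge\rho/(\rho+2\pi)$. The even part of the Poisson kernel, including the factor $1/\pi$, is $(2\pi^2+\theta^2)/(4\pi^4+\theta^4)\ge1/(2\pi^2)$ for $|\theta|\le1$. Therefore

$$\rho\le\frac{2\pi}{e^{b/\pi^2}-1}.\tag{18}$$

Appendix B checks that (17) and (18) imply $\rho\le e^{-b/25}$. In particular, $\rho\to1$ forces $b\to0$. Taking $x=b^{2/3}$ in (17) and using $\omega\le b$ then gives $\rho\le1-b/(2\pi)+O(b^{4/3})$. ∎

At the filter's order and stability radius, no explicit linear multistep method has more than $50$ times its resolution. For large noise, this factor improves asymptotically to $\pi/(q\sin\frac\pi{2q})$, which is at most $\pi$ and tends to $2$ as $q$ grows.

## 5 Detailed example

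When the order may be chosen freely, the gain in stability can far outweigh the loss in resolution. Consider the problem of Prothero and Robinson [13],

$$y'=\lambda(y-e^{it})+ie^{it},\qquad y(0)=1,$$

with fixed $\lambda\le-1$ and solution $e^{it}$. If $\mu=h\lambda\in\mathcal S$, transients decay, and substituting a multiple of $e^{inh}$ for $y_n$ gives

$$\lim_{n\to\infty}|y_n-y(t_n)|=\frac{h|V(ih)|}{|1-\mu G(e^{ih})|}.\tag{19}$$

We count the evaluations per unit time, $1/h$, that a stable run needs to bring (19) below $\varepsilon\in(0,1)$, in exact arithmetic.

**Proposition 3.** *With $c=1$ and a suitable $q$, it suffices to use $\max\{|\lambda|,\,20\lceil\log(1/\varepsilon)\rceil\}$ evaluations per unit time. With $R^2=0$, at least $\exp\big((1-o(1))\sqrt{\log(1/\varepsilon)}\big)$ are necessary as $\varepsilon\to0$, however $q$ is chosen.*

*Proof.* Let $c=1$. Theorems 1 and 3 give $\omega\ge\log(4/3)/(2q)\ge1/(7q)$. Take $q=\lceil\log(1/\varepsilon)\rceil$ and $h=\min\{1/|\lambda|,1/(20q)\}$. Then $\mu\in[-1,0)\subset\mathcal S$, and $|V(ih)|\le\frac12(7/20)^q\le\varepsilon/2$. By (12), the denominator of (19) is at least $1-1/\sqrt2$. Since $h\le1/20$, the error is below $\varepsilon$.

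Let $R^2=0$. Stability requires $h<2\rho\le1$. By (15), $x:=h|V(ih)|\ge(h/\pi)^{q+1}$. The denominator of (19) is at most $1+|\lambda|(1+x)$, so

$$\varepsilon\ge\frac{(h/\pi)^{q+1}}{3|\lambda|}.$$

By Theorem 2, the condition $h<2\rho$ bounds $q$ in terms of $h$. Hence $\varepsilon\to0$ forces $h\to0$, and then $q\le(1+o(1))\log(1/h)$. It follows that $\log(1/\varepsilon)\le(1+o(1))\log^2(1/h)$. ∎

## 6 Conclusions

The observation variance of the filtering solver sets its stability radius. Exact observations give a radius that decays like $e^{-q}$, up to a logarithm. A variance proportional to the predictive variance gives a radius of at least $\sqrt{1-K_1}$ at every order, with one evaluation per step and no Jacobian. The resulting family attains the best trade-off between stability radius and resolution among explicit linear multistep methods, up to an absolute constant.

The analysis assumes a constant step size and a constant intensity $\sigma^2$. It does not cover the local calibration and step size control of [14], or the state-dependent variance of [10].

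## Appendix A. Convergence to the steady state

*Proof of Lemma 1.* We use monotonicity and concavity, as in Sinopoli et al. [15]. The block $\hat C_n$ evolves on its own by the map

$$\Gamma_r(Z)=\min_k\big[(\hat A-ke_1^\top)Z(\hat A-ke_1^\top)^\top+rkk^\top\big]+\hat Q,$$

where the minimum is attained in the semidefinite order. This map is monotone and concave, and $\Gamma_r(0)=\hat Q\succ0$.

The pair $(\hat A,e_1^\top)$ is observable, since a polynomial of degree less than $q$ is determined by $q$ values. So some $k$ makes $\hat A-ke_1^\top$ nilpotent. Comparison with this $k$ bounds the increasing sequence $\Gamma_r^n(0)$, which therefore converges to a fixed point $Z\succ0$. From $Z\succeq MZM^\top+\hat Q$, the spectral radius of $M$ is less than one.

Choose $\eta\in(0,1)$ with $\hat Q\succeq\eta Z$. Concavity along the ray through $Z$ gives

$$\Gamma_r((1-t)Z)\succeq(1-(1-\eta)t)Z\quad(0\le t\le1),\qquad \Gamma_r((1+t)Z)\preceq(1+(1-\eta)t)Z\quad(t\ge0).$$

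Every initial matrix lies between $0$ and some $(1+t)Z$, so monotonicity gives $\hat C_n\to Z$.

Under the proportional rule, the map is $Z'\mapsto K_1\Gamma_0(Z')+(1-K_1)(\hat AZ'\hat A^\top+\hat Q)$. It is monotone and concave, sends $0$ to $\hat Q$, and fixes $Z$. The same argument applies.

Finally, the vector $x_n=((C_n)_{j0})_{j\ge1}$ obeys $x_{n+1}=M_nx_n+b_n$, where $M_n\to M$ and $b_n$ is a continuous function of $\hat C_n$ and $r_n$. Hence $x_n$ converges to a limit independent of $C_0$, and this limit is the same for both rules. ∎

## Appendix B. The constant in Theorem 4

For $b\le3$, take $x=b/2$ in (17). Use $\omega\le b$, $\tanh\frac{18}{13\pi}>0.41$ and $\frac x2\coth\frac x2\le1+x^2/12$. This gives

$$\rho\le1+b^2/48-0.1025\,b\le1-b/25 .$$

The right side of (17) decreases in $b$ and increases in $\omega$. On each of the following ranges, we may therefore evaluate it at the left endpoint with $\omega=1$.

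| Range of $b$ | $x$ | Upper bound for $\rho$ | Lower bound for $e^{-b/25}$ |
|---|---|---|---|
| $[3,7]$ | 1 | 0.735 | 0.755 |
| $[7,16]$ | 2 | 0.519 | 0.527 |
| $[16,33]$ | 3 | 0.259 | 0.267 |

For $b\ge33$, use (18). The function $e^{-b/25}(e^{b/\pi^2}-1)$ is increasing, and at $b=33$ it exceeds $7.2>2\pi$.

## References

1. Anderson, B.D.O., Moore, J.B.: Optimal Filtering. Prentice-Hall (1979)
2. Bosch, N.: Stable and scalable probabilistic numerical solvers for stiff and high-dimensional ODEs. arXiv:2606.08203 (2026)
3. Chkrebtii, O.A., Campbell, D.A., Calderhead, B., Girolami, M.A.: Bayesian solution uncertainty quantification for differential equations. Bayesian Anal. 11 (2016)
4. Dahlquist, G.: Convergence and stability in the numerical integration of ordinary differential equations. Math. Scand. 4 (1956)
5. Freudenberg, J.S., Looze, D.P.: Right half plane poles and zeros and design tradeoffs in feedback systems. IEEE Trans. Automat. Control 30 (1985)
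6. Hairer, E., Nørsett, S.P., Wanner, G.: Solving Ordinary Differential Equations I. Springer (1993)
7. Jeltsch, R., Nevanlinna, O.: Stability of explicit time discretizations for solving initial value problems. Numer. Math. 37 (1981)
8. Jeltsch, R., Nevanlinna, O.: Stability and accuracy of time discretizations for initial value problems. Numer. Math. 40 (1982)
9. Kalman, R.E.: When is a linear control system optimal? J. Basic Eng. 86 (1964)
10. Kersting, H., Hennig, P.: Active uncertainty calibration in Bayesian ODE solvers. Uncertainty in Artificial Intelligence (2016)
11. Kersting, H., Sullivan, T.J., Hennig, P.: Convergence rates of Gaussian ODE filters. Stat. Comput. 30 (2020)
12. Nevanlinna, O.: On the numerical integration of nonlinear initial value problems by linear multistep methods. BIT 17 (1977)
13. Prothero, A., Robinson, A.: On the stability and accuracy of one-step methods for solving stiff systems of ordinary differential equations. Math. Comp. 28 (1974)
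14. Schober, M., Särkkä, S., Hennig, P.: A probabilistic model for the numerical solution of initial value problems. Stat. Comput. 29 (2019); arXiv:1610.05261
15. Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M.I., Sastry, S.S.: Kalman filtering with intermittent observations. IEEE Trans. Automat. Control 49 (2004)
16. Tronarp, F., Kersting, H., Särkkä, S., Hennig, P.: Probabilistic solutions to ordinary differential equations as nonlinear Bayesian filtering: a new perspective. Stat. Comput. 29 (2019)
17. Wu, M., Lysy, M.: rodeo: Probabilistic methods of parameter inference for ordinary differential equations. arXiv:2506.21776 (2025)
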